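# A MIDPOINT PROOF THAT THE NONDOMINATED EXTREME POINTS ARE CONNECTED

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Yu and Zeleny justify their Multicriteria Simplex Method by the theorem that the nondominated extreme points of a linear multiobjective program form a connected graph. We prove this theorem without optimal weights, parametric programming, duality or separation. If the nondominated set fell into two parts, we could choose a point in each so as to maximize the sum of the componentwise minima of their objective vectors. A nondominated point at least as good as their midpoint would then improve the pair.*

*Degeneracy is allowed. Short reductions extend the proof from compact to unbounded decision spaces in standard form, and to pointed polyhedral domination cones.*

## 1. INTRODUCTION

The Multicriteria Simplex Method of Yu and Zeleny (Ref. 1-2) explores only the neighbors of the nondominated extreme points already found. It relies on their main theorem, that these points are *connected* under adjacency (Theorem 5.3 of Ref. 1). Our purpose is to give a simpler proof of that theorem.

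The original proof, and the simplest later ones known to us, follow a segment of weights (see Ref. 3-5). They have three steps:

(a) every nondominated point maximizes a weighted sum of the objectives with strictly positive weights;

(b) as the weights run through a segment, the optimal faces form a finite chain in which neighbors meet;

(c) the extreme points of each optimal face are connected to one another.

Step (a) is proved by duality or separation. A short form of (b), attributed to Podinovskii and Nogin, is in Theorem 3.3 of Ref. 6. Segments of weights remain the tool in recent work on related problems (Ref. 7-8).

We dispense with (a) and (b). In their place we use a standard observation on faces (Section 2) and one inequality at a midpoint (Section 3). The counterpart of (c) is proved in Section 4. No result of Ref. 1 is assumed.

Topological connectedness of nondominated sets is itself well known, both for convex problems (Ref. 9-10) and for quasiconcave ones, where weights are not available (Ref. 11-13). Thus the statement of Theorem 3.1 below is not new. The property of a midpoint that we use, that it is strictly better than the worse of two unequal ends, is the hypothesis of Ref. 11-13. We have not seen the argument by an extremal pair elsewhere, but we have not been able to compare it with the proofs in those three papers and claim no priority over them.

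We now fix the notation. After slack variables have been added, the decision space is

$$X=\{x\in R^n \mid Ax=b,\ x\geqq 0\},\qquad A \text{ of order } m\times n \text{ and rank } m, \tag{1}$$

where $\geqq$ is read componentwise. The objectives $C^1x,\dots,C^lx$ are given by the rows of a matrix $C$. A point $y$ *dominates* $x$ if $Cy\geqq Cx$ and $Cy\neq Cx$. For $K\subset R^n$, let $N(K)$ consist of the points of $K$ that no point of $K$ dominates. Write $N=N(X)$, and let $N_{ex}$ be the set of extreme points of $X$ lying in $N$.

A *basis* $J$ is a set of $m$ indices of independent columns of $A$. It is *feasible* if its basic solution $x(J)$ lies in $X$. As in Ref. 1, two feasible bases are *adjacent* if they differ by the exchange of one index, and their basic solutions are then called adjacent too.

**Theorem 1.1** (Yu and Zeleny). *For any $u,v\in N_{ex}$ there is a sequence $u=x^0,x^1,\dots,x^r=v$ in $N_{ex}$ whose consecutive terms are adjacent. It can be chosen so that every segment $[x^{i-1},x^i]$ is an edge of $X$ contained in $N$.*

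Sections 2-4 prove this for compact $X$, the standing assumption of Ref. 1. Section 5 removes that assumption.

## 2. NONDOMINATED FACES

For $x\in X$ put

$$S(x)=\{j\mid x_j>0\},\qquad F(x)=\{y\in X\mid S(y)\subset S(x)\}. \tag{2}$$

The finitely many closed convex sets $F(x)$ are the *faces* of $X$. Those of dimension 0 and 1 are the extreme points and the edges. The relative interior of $F=F(x)$ consists of the $y\in X$ with $S(y)=S(x)$. Its relative boundary $\partial F$ is the union of the faces properly contained in $F$, all of which have smaller dimension.

The following fact is standard (see Ref. 2 or 5).

**Lemma 2.1.** *If $x\in N$, then $F(x)\subset N$. Hence $N$ is a union of faces, and is closed.*

*Proof.* Suppose $y'\in X$ dominates some $y\in F(x)$. For small $\varepsilon>0$ we have $x-\varepsilon y\geqq0$. Then $x+\varepsilon(y'-y)$ lies in $X$ and dominates $x$. Q.E.D.

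## 3. THE MIDPOINT ARGUMENT AND AN EXAMPLE

A *splitting* of a closed set is a partition of it into two nonempty closed sets. The set is *topologically connected* if it has no splitting.

**Theorem 3.1.** *If $K$ is compact and convex and $N(K)$ is closed, then $N(K)$ is topologically connected.*

*Proof.* Suppose $P,Q$ is a splitting of $N(K)$. Both sets are compact, so we may choose $p\in P$ and $q\in Q$ to maximize

$$\varphi(p,q)=\sum_{k=1}^{l}\min\{C^kp,\ C^kq\}. \tag{3}$$

If $Cp=Cq$, the segment $[p,q]$ lies in $N(K)$ and is split by $P$ and $Q$, which is impossible. So $Cp\neq Cq$. Since neither point dominates the other, each is strictly worse than the other in some objective.

Let $z$ maximize $\sum_k C^kx$ over the compact set

$$\{x\in K\mid Cx\geqq \tfrac12(Cp+Cq)\}, \tag{4}$$

which contains the midpoint of $p$ and $q$. A point of $K$ dominating $z$ would lie in (4) and have a larger sum. Hence $z\in N(K)$, and by symmetry we may suppose $z\in P$. For every $k$, (4) gives

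$$\min\{C^kz,\ C^kq\}\ \geqq\ \min\{C^kp,\ C^kq\}, \tag{5}$$

with strict inequality whenever $C^kp<C^kq$. There is such a $k$. Therefore $\varphi(z,q)>\varphi(p,q)$, contrary to the choice of $p$ and $q$. Q.E.D.

REMARK 3.1. The program defining $z$ is the familiar nondominance test, problem (15) of Ref. 1, applied at the midpoint.

**An Example.** Let $K=\{x\in R^2\mid x\geqq0,\ x_1+2x_2\leqq6,\ 2x_1+x_2\leqq6\}$, with objectives $x_1$ and $x_2$. The nondominated points $p=(3,0)$ and $q=(0,3)$ have $\varphi(p,q)=0$. Their midpoint leads to $z=(2,2)$, and $\varphi(z,q)=\varphi(p,z)=2$. Thus $z$ improves the pair whichever member it replaces.

The pair $(3,0),(2,2)$ leads to $z=(5/2,1)$, which is not an extreme point. This is why we treat the whole nondominated set first.

## 4. CONNECTEDNESS OF $N_{ex}$

It remains to pass from $N$ to its edges, and from edges to bases. Neither step involves the objectives. The first is the usual argument that a connected cell complex has a connected one-dimensional skeleton.

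**Lemma 4.1.** *Let $U$ be a topologically connected union of faces of $X$. Then any two extreme points of $X$ in $U$ are joined by a path of bounded edges contained in $U$.*

*Proof.* If a face $F$ is neither a point nor a bounded edge, then $\partial F$ is topologically connected. For a half-line this is clear. If $\dim F\geqq2$, cut $F$ by a plane in its affine hull passing through two given points of $\partial F$ and a relative interior point. The section is a convex polygon, possibly unbounded but containing no line. Its perimeter is a single broken line in $\partial F$ through both given points.

Suppose the conclusion fails. Distinct edges meet only at common ends, so the union of the extreme points and bounded edges in $U$ has a splitting $P,Q$. Add the other faces $F\subset U$ to these sets one at a time, in order of nondecreasing dimension, as follows. When the turn of $F$ comes, $F\cap(P\cup Q)=\partial F$. This set is topologically connected, so $F$ misses one of $P,Q$, and we add $F$ to the other. The two sets stay closed and disjoint. At the end they form a splitting of $U$, a contradiction. Q.E.D.

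The second step is routine linear algebra, which we include because $X$ may be degenerate.

**Lemma 4.2.** *The ends $u,v$ of a bounded edge of $X$ are adjacent.*

*Proof.* Put $S=S(u)\cup S(v)$. The midpoint of the edge is positive on $S$. Hence $A(v-u)=0$ is, up to a factor, the only linear relation among the columns indexed by $S$. Since $F(u)=\{u\}$ and $F(v)=\{v\}$, there are $j\in S(v)-S(u)$ and $k\in S(u)-S(v)$. Both columns occur in the relation.

It follows that $S-\{j\}$ extends to a basis $J_1$, that $j\notin J_1$, and that $J_2=(J_1\cup\{j\})-\{k\}$ is also a basis. As $S(u)\subset J_1$ and $S(v)\subset J_2$, we have $x(J_1)=u$ and $x(J_2)=v$. Q.E.D.

*Proof of Theorem 1.1 for compact $X$.* By Lemma 2.1, $N$ is a closed union of faces. By Theorem 3.1 with $K=X$, it is topologically connected. Lemma 4.1 gives a path of edges in $N$ from $u$ to $v$, and by Lemma 4.2 its consecutive extreme points are adjacent. Q.E.D.

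REMARK 4.1. Step (a) of the usual proof, which has been avoided, contains a theorem of the alternative. Suppose no $x$ satisfies $Cx\geqq0$, $Cx\neq0$. Then the center of a cube is nondominated in that cube, and (a) yields a strictly positive $\lambda$ with $\lambda C=0$. This is Stiemke's theorem. The proof above produces no multipliers at any stage.

## 5. UNBOUNDED DECISION SPACES, DOMINATION CONES AND BASES

Compactness of $X$ was needed only to apply Theorem 3.1. The next result therefore completes the proof of Theorem 1.1 in general.

**Theorem 5.1.** *For every $X$ of the form* (1), *the set $N$ is topologically connected.*

*Proof.* Given $u,v\in N$, consider the polyhedron

$$X'=\{x\in X\mid C^kx\geqq\min\{C^ku,C^kv\},\ k=1,\dots,l\}.$$

Let $K\subset X'$ be the convex hull of $u$, $v$ and the finitely many extreme points of $X'$.

We show that $Cx\in CK$ for every $x\in X'$, by induction on the dimension of the smallest face $G$ of $X'$ containing $x$. Dimension 0 is clear. Otherwise a line through $x$ in the affine hull of $G$ meets $G$ in a segment or a half-line, whose ends lie in faces of smaller dimension. For a segment, the claim follows from the convexity of $CK$. For a half-line with direction $d$, we have $Ad=0$, $d\geqq0$ and $Cd\geqq0$. The point $u+d\in X$ does not dominate $u$, so $Cd=0$. Thus $C$ has the same value at $x$ as at the end of the half-line, and the claim follows again.

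A point of $X$ that dominates a point of $K$ lies in $X'$, so it has the same objective vector as some point of $K$. Hence $N(K)=N\cap K$. This set is closed by Lemma 2.1 and topologically connected by Theorem 3.1. It contains $u$ and $v$, so no splitting of $N$ separates them. Q.E.D.

REMARK 5.1. Ref. 1 also defines domination by a cone $\Lambda$: the point $y$ dominates $x$ if $Cx-Cy\in\Lambda$ and $Cx\neq Cy$. Let $\Lambda=\{d\mid Dd\leqq0\}$ be polyhedral and pointed, that is, $Dd=0$ only for $d=0$. This is the case $\operatorname{Int}\Lambda^*\neq\varnothing$ of Ref. 1. Domination by $\Lambda$ is then ordinary domination for the objective matrix $DC$, so Theorem 1.1 applies.

The Multicriteria Simplex Method records bases rather than points, so we also state the result in that form.

**Corollary 5.1.** *Any two feasible bases with nondominated basic solutions are joined by a sequence of such bases in which consecutive terms are adjacent.*

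*Proof.* By Theorem 1.1 it suffices to join two different bases $J_1,J_2$ of the same point $u$. Take $j\in J_2-J_1$. Column $j$ is not spanned by the columns of $J_1\cap J_2$, so it can be exchanged into $J_1$ for some $k\in J_1-J_2$. The new basis contains $J_1\cap J_2\supset S(u)$ and therefore still represents $u$. It shares one more index with $J_2$, and we repeat. Q.E.D.

REMARK 5.2. Consequently, a search that starts from one such basis, and tests every feasible basis adjacent to a nondominated one already found, locates all of $N_{ex}$. At a degenerate point this includes exchanges with a negative pivot element, which the definition of adjacency permits.

## 6. CONCLUSIONS

For a compact decision space, the objectives enter the proof that $N_{ex}$ is connected in only two places: Lemma 2.1 and the midpoint argument (3)-(5). The rest is the elementary geometry of faces and bases.

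The proof gives no information about optimal weights. When these are wanted, the decomposition of the weight space in Ref. 1 retains its use, but connectedness does not depend on it.

## REFERENCES

[1] YU P. L. and ZELENY M., « The techniques of linear multiobjective programming », *R.A.I.R.O. Recherche opérationnelle*, Vol. 8, No. V3, 1974, pp. 51-71.

[2] YU P. L. and ZELENY M., « The set of all nondominated solutions in linear cases and a multicriteria simplex method », *Journal of Mathematical Analysis and Applications*, Vol. 49, 1975, pp. 430-468.

[3] ISERMANN H., « The enumeration of the set of all efficient solutions for a linear multiple objective program », *Operational Research Quarterly*, Vol. 28, 1977, pp. 711-725.

[4] EHRGOTT M., *Multicriteria Optimization*, 2nd ed., Springer, Berlin, 2005, Chapter 7.

[5] LUC D. T., *Theory of Vector Optimization*, Springer, Berlin, 1989, Chapter 6.

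[6] LUAN N. N., *Efficient Solutions in Generalized Linear Vector Optimization*, arXiv:1705.06875, 2017.

[7] BACHTLER O., FRITZ F. and RUZIKA S., *An adjacency-based algorithm for computing all extreme-supported non-dominated points of a bi-objective combinatorial optimisation problem*, arXiv:2601.19615, 2026.

[8] HIEU V. T., *A connectedness result for convex polynomial multi-objective optimization without boundedness*, arXiv:2610.01029, 2026.

[9] PELEG B., « Topological properties of the efficient point set », *Proceedings of the American Mathematical Society*, Vol. 35, 1972, pp. 531-536.

[10] NACCACHE P. H., « Connectedness of the set of nondominated outcomes in multicriteria optimization », *Journal of Optimization Theory and Applications*, Vol. 25, 1978, pp. 459-467.

[11] HU Y. D. and SUN E. J., « Connectedness of the efficient set in strictly quasiconcave vector maximization », *Journal of Optimization Theory and Applications*, Vol. 78, 1993, pp. 613-622.

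[12] DANIILIDIS A., HADJISAVVAS N. and SCHAIBLE S., « Connectedness of the efficient set for three-objective quasiconcave maximization problems », *Journal of Optimization Theory and Applications*, Vol. 93, 1997, pp. 517-524.

[13] BENOIST J., « Connectedness of the efficient set for strictly quasiconcave sets », *Journal of Optimization Theory and Applications*, Vol. 96, 1998, pp. 627-654.
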